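\documentclass[11pt]{article}

\usepackage{amsmath, amsfonts, amsthm, amssymb, bm, booktabs, fullpage}
\usepackage[font = small, labelfont = bf, labelsep = period]{caption}

\newtheorem{ex}{Example}
\newtheorem{prop}{Proposition}
\newtheorem{obs}{Observation}
\newtheorem{rem}{Remark}
\newtheorem{thm}{Theorem}

\newcommand{\bxi}{\bm{\xi}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{\zeta}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\mathcal{K}}

\title{Doubly Exponential Trees in Scenario Branching for $K$-Adaptability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the branch-and-bound scheme of Subramanyam, Gounaris and Wiesemann for $K$-adaptability, which branches by assigning a scenario to one of $K$ policies. The scheme is known to be finite if the policies are binary and only the objective is uncertain. We show that in this case scenario branching alone can require \emph{doubly} exponentially many nodes, however the scenarios and nodes are selected, and we determine the top exponent up to logarithmic terms. Consider problems with $n$ binary second-stage variables, no first-stage variables and a polytope of nonnegative cost vectors. Let $T$ be the worst-case number of leaves of the smallest tree that proves a lower bound within a factor $\rho \geq 1$ of the optimal value. For $K \geq 2$, $n \geq 16 K \rho$ and $\kappa = 2 + (\rho - 1) K$, we prove that
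\[
\frac{n}{32 \rho \kappa} - 1 \;\leq\; \ln \ln T \;\leq\; \mathcal{O} \Big( \frac{n \ln \kappa}{\rho \kappa} + \ln n \Big).
\]
The lower bound comes from shortest path problems. The upper bound is an existence result that rests on a fixed-point argument. On a budgeted shortest path instance with $30$ arcs and $K = 2$, every proof of optimality by scenario branching has more than $10^{73}$ leaves.
\end{abstract}

\section{Introduction}

Two-stage robust optimization problems with discrete recourse are rarely solved exactly. A common alternative is \emph{$K$-adaptability}, in which the decision-maker prepares $K$ recourse policies in advance and carries out the best one after the uncertainty has been resolved~\cite{BC10, HKW15}.

The standard general-purpose method for this model is the branch-and-bound scheme of Subramanyam, Gounaris and Wiesemann~\cite{SGW20}. Each node of its tree makes every policy responsible for finitely many scenarios. The scheme optimizes the policies against these scenarios, finds a scenario that none of them handles, and creates $K$ children, one for each policy to which the new scenario could be assigned. It terminates if there are finitely many policies and only the objective is uncertain \cite[Theorem~3]{SGW20}. That theorem states no bound on the number of nodes, and it leaves open how much a better choice of scenarios or nodes could save.

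We answer these questions for \emph{$K$-adaptability problems} of the form
\begin{equation}\label{eq:problem}
v^\star \; = \; \min_{\by_1, \ldots, \by_K \in \Y} \; \max_{\bxi \in \Xi} \; \min_{k \in \K} \; \bxi^\top \by_k,
\end{equation}
where $\K = \{1, \ldots, K\}$ with $K \geq 2$, the set $\Y \subseteq \{0,1\}^n$ of policies is nonempty, and $\Xi \subseteq \mathbb{R}^n_+$ is a nonempty polytope. We identify each scenario with its cost vector, and we assume that $v^\star > 0$. Problem~\eqref{eq:problem}, also known as the min-max-min problem~\cite{BK17}, is covered by the finite convergence theorem, and it contains the shortest path benchmark of~\cite{SGW20}. It can be solved by enumeration with at most $2^{Kn}$ linear programs.

Most theoretical work on $K$-adaptability concerns the model and not the algorithm. A compact mixed-integer reformulation is given in~\cite{HKW15}, and the loss caused by a limited number of policies is bounded in \cite{K21, K24}. For fixed $K$, bounded integer decisions and polyhedral uncertainty, the decision problem is NP-complete~\cite{PKGH26}. Since enumeration is singly exponential, hardness results of this kind cannot account for trees of more than exponential size. The rapid growth of the trees is discussed in~\cite{JPB22}, where a node selection rule is learned in order to find good solutions earlier. We are not aware of earlier lower bounds on the size of these trees.

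Two lines of work are closer to our analysis. The first proves exponential lower bounds for branch-and-bound in binary programming \cite{J74, C80, DDM23}, where complete enumeration is itself a branch-and-bound tree. The second asks how many scenarios are needed to approximate an uncertainty set, which corresponds to $K = 1$. Barvinok~\cite{B12} trades the number of vertices of a polytope against the factor within which it approximates a convex body. For symmetric bodies and a large factor $\rho$, the logarithm of this number is at most of order $n / \rho^2$, up to logarithmic terms. The barrier at $\rho \approx \sqrt{n}$ for descriptions of polynomial size appears in \cite{BDF12} for maxima of additive set functions and in~\cite{BEG18} for budget uncertainty sets. These results do not involve the assignment of scenarios to several policies.

This paper makes two contributions. On the \emph{negative side}, we show that scenario branching needs doubly exponentially many nodes on shortest path problems with budgeted uncertainty, for every fixed $K \geq 2$ and even if it only has to reduce the optimality gap to $1/6$. The bound is unconditional, and it holds for every rule that selects scenarios and nodes. The solver-integrated implementation of~\cite{SGW20} also branches on variables. For such trees we prove that the size remains doubly exponential unless some path contains $\Omega(n/K)$ variable branchings, and that it is exponential in any case. On the \emph{positive side}, we show that a variant of these instances is essentially the worst possible for all $K \geq 2$ and $\rho \geq 1$ with $n \geq 16 K \rho$. The difficulty is to find a single scenario that makes progress in all $K$ children at once, which is a non-convex requirement. We obtain such a scenario as a fixed point.

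The paper is organized as follows. Section~\ref{sec:analysis} defines the trees and states the main result. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds, respectively, and Section~\ref{sec:conclusions} concludes.

\textbf{Notation.} Bold letters denote vectors, and $\mathbf{e}$ is the all-ones vector. Inequalities, maxima and rounding of vectors are understood componentwise. We write $\Delta$ for the probability simplex in $\mathbb{R}^K$. All constants hidden by $\mathcal{O}$, $\Omega$ and $\Theta$ are absolute. We use Chernoff's bound in the following form: if $X$ is a Poisson variable or a sum of independent $[0,1]$-valued variables, then
\begin{equation}\label{eq:chernoff}
\mathbb{P} [X \geq s] \; \leq \; (e \nu / s)^s \qquad \text{whenever } \mathbb{E}[X] \leq \nu \leq s \text{ and } s > 0.
\end{equation}

\section{Problem Analysis}\label{sec:analysis}

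In this section, we describe the proofs of lower bounds that scenario branching can produce, and we state our main result on their size.

A \emph{scenario-branching tree}, or \emph{tree} for short, is a finite rooted tree in which every inner node is labeled with a scenario $\bxi \in \Xi$ and has $K$ children. Every node carries finite sets $\Xi_1, \ldots, \Xi_K \subseteq \Xi$. These sets are empty at the root, and the $k^\text{th}$ child of a node with label $\bxi$ inherits them with $\bxi$ added to $\Xi_k$. The \emph{bound} of a node is the value of the scenario-based problem of~\cite{SGW20}, which here reads
\begin{equation}\label{eq:master}
\mathcal{M} (\Xi_1, \ldots, \Xi_K) \; = \; \max_{k \in \K} \; \min_{\by \in \Y} \; \max_{\bxi \in \Xi_k} \; \bxi^\top \by,
\end{equation}
where a maximum over the empty set is $-\infty$. A tree \emph{certifies} $\theta$ if every leaf has a bound of at least $\theta$. We place no restriction on how the labels are chosen or on the effort spent to compute them.

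\begin{obs}\label{obs:runs}
Suppose that the scheme of \cite[Section~3.1]{SGW20} is run with arbitrary rules for selecting nodes and scenarios. If its global lower bound is at least $\theta$, then the nodes created so far form a tree that certifies $\theta$. If the symmetry breaking of \cite[Section~3.3]{SGW20} is used, then they can be completed to such a tree with at most $K!$ times as many leaves.
\end{obs}

\begin{proof}
The global lower bound is at most the incumbent value and at most the bound of any open node. The bound of a fathomed node is at least the incumbent value. This proves the first claim. With symmetry breaking, a scenario is assigned to an empty set $\Xi_k$ only if $k$ is the smallest index of an empty set. If we describe nodes by words over $\K$, then the letters of every created word first appear in the order $1, 2, \ldots$. We complete the tree by adding the images of these words under all permutations of $\K$, with the same labels. This does not change the bounds~\eqref{eq:master}.
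\end{proof}

For a given target $\theta$, we define the \emph{survivors} of a node as
\[
\Y_k \; = \; \{ \by \in \Y \, : \, \bxi^\top \by < \theta \;\; \forall \bxi \in \Xi_k \}, \qquad k \in \K,
\]
and we say that $\bxi$ \emph{eliminates} $\by$ if $\bxi^\top \by \geq \theta$. By~\eqref{eq:master}, a tree certifies $\theta$ if and only if at every leaf at least one of the sets $\Y_k$ is empty.

For an instance of problem~\eqref{eq:problem} and $\rho \geq 1$, consider the smallest number of leaves of a tree that certifies $v^\star / \rho$. We denote by $T(n, K, \rho)$ the supremum of this number over all instances with $n$ variables and $K$ policies.

\begin{thm}[Tree Size]\label{thm:main}
There are absolute constants $C$ and $\rho_0$ with the following property. Let $K \geq 2$, $\rho \geq 1$, $n \geq 16 K \rho$ and $\kappa = 2 + (\rho - 1) K$. Then
\[
\frac{n}{32 \rho \kappa} - 1 \; \leq \; \ln \ln T(n, K, \rho) \; \leq \; C \left( \frac{n \ln \kappa}{\rho \kappa} + \ln n \right).
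\]
If $\rho \geq \rho_0$, then the factor $\ln \kappa$ can be replaced with $\ln \rho$.
\end{thm}

Note that $2 \rho \leq \kappa \leq K \rho$. Table~\ref{table:summary} lists the resulting regimes. For proofs of optimality, the top exponent is $\Theta(n)$ regardless of $K$. A relative tolerance reduces its order only once the tolerance exceeds $1/K$. For fixed $K$, trees with $2^{\mathrm{poly}(n)}$ leaves cannot guarantee a factor of smaller order than $\sqrt{n / \ln n}$, whereas enumeration solves the problem exactly with that much work.

\begin{table}[!htb]
\centering
\begin{tabular}{lcc}
\toprule
\textbf{Accuracy} & \textbf{Lower bound} & \textbf{Upper bound} \\
\midrule
$1 \leq \rho \leq 1 + 1/K$ & $n$ & $n$ \\[1mm]
$\rho = 1 + \epsilon \leq \rho_0$ with $\epsilon \geq 1/K$ & $n / (\epsilon K)$ & $n \ln (3 \epsilon K) / (\epsilon K)$ \\[1mm]
$\rho \geq \rho_0$ & $n / (K \rho^2)$ & $n \ln \rho \, / (K \rho^2)$ \\
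\bottomrule
\end{tabular}
\caption{Bounds on $\ln \ln T(n, K, \rho)$ for $K \geq 2$ and $n \geq 16 K \rho$, up to constant factors and additive terms $\mathcal{O}(\ln n)$.}
\label{table:summary}
\end{table}

\section{Lower Bounds}\label{sec:lower}

We first treat the budgeted shortest path problem that serves as a benchmark in~\cite{SGW20} (Section~\ref{sec:paths}). We then modify it to obtain the lower bound of Theorem~\ref{thm:main} (Section~\ref{sec:worst}).

\subsection{Shortest Paths}\label{sec:paths}

To cover the integration into a mixed-integer solver, we admit a second type of inner node in this subsection. A \emph{variable node} has two children, which fix one component of one policy $\by_k$ to $0$ and to $1$, respectively. The $k^\text{th}$ minimization in~\eqref{eq:master} and the set $\Y_k$ are then restricted to the policies that respect the fixings on $\by_k$. We call such a tree \emph{$d$-hybrid} if no path from the root contains more than $d$ variable nodes. The trees of Section~\ref{sec:analysis} are the $0$-hybrid trees. Since~\eqref{eq:master} is solved exactly, our lower bounds also apply if it is replaced with a linear relaxation, with or without cutting planes that are valid for the node problem.

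We begin with a covering argument, similar to the approximate fingerprints of Angluin~\cite{A90}.

\begin{prop}[Counting]\label{prop:counting}
Let $\mu$ be a distribution on $\Y$ such that $\mu \{ \by : \bxi^\top \by \geq \theta \} \leq 1 / \tau$ for all $\bxi \in \Xi$. Then every $d$-hybrid tree that certifies $\theta$ has at least $K^{\tau / 2^d}$ leaves, and it uses at least $\tau^K$ different scenarios.
\end{prop}

\begin{proof}
Starting from the root, we follow all $K$ children of each scenario node. At a variable node for $\by_k$, we follow one child in which the set of policies that respect the fixings on $\by_k$ keeps at least half of its mass. At any leaf that we reach, each of these $K$ sets has a mass of at least $2^{-d}$, and one of them has been eliminated entirely. The path to the leaf thus contains at least $\tau / 2^d$ scenario nodes, which proves the first claim.

For the second claim, fix $\by_1, \ldots, \by_K \in \Y$. If no scenario of the tree eliminates all of them, then we can walk from the root to a leaf while maintaining $\by_k \in \Y_k$ for all $k$, which is impossible. On the other hand, a fixed scenario eliminates $K$ independent draws from $\mu$ with probability at most $\tau^{-K}$. The claim follows from the union bound.
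\end{proof}

Let $G(\ell, q)$ be the directed graph with nodes $0, \ldots, \ell$ and a \emph{layer} of $q$ parallel arcs from $i - 1$ to $i$ for each $i = 1, \ldots, \ell$. Let $n = \ell q$, and let $\Y$ consist of the incidence vectors of the paths from $0$ to $\ell$. As in \cite[Section~4.1]{SGW20}, the arc weights can exceed their nominal values by up to $50\%$, subject to a budget $\Gamma$. With unit nominal weights, we obtain
\begin{equation}\label{eq:budget}
\Xi \; = \; \{ \mathbf{e} + \bm{u} / 2 \, : \, \bm{u} \in [0,1]^n, \;\; \mathbf{e}^\top \bm{u} \leq \Gamma \}.
\end{equation}
Parallel arcs can be avoided by subdividing each arc into one of nominal weight $1$ and one of nominal weight $0$.

\begin{thm}[Shortest Paths]\label{thm:paths}
Consider problem~\eqref{eq:problem} on $G(\ell, q)$ with the uncertainty set~\eqref{eq:budget}, where $q \geq K \geq 2$ and $\Gamma = K \ell$.
\begin{enumerate}
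\item[(i)] Every scenario-branching tree that certifies $v^\star$ has at least $K^{(q/K)^\ell}$ leaves.
\item[(ii)] If $q = 4K$, then every $d$-hybrid tree that certifies $\frac{5}{6} v^\star$ has at least $K^{2^{-d} (4/3)^{n / (8K)}}$ leaves, and it uses at least $(4/3)^{n/8}$ scenarios.
\end{enumerate}
\end{thm}

\begin{proof}
A path $\by$ has the weight $\ell + \bm{u}^\top \by / 2 \leq 3 \ell / 2$, and the budget suffices to set $u_a = 1$ on all arcs $a$ of any $K$ paths. Hence $v^\star = 3 \ell / 2$. We apply Proposition~\ref{prop:counting} to the uniform distribution on $\Y$, under which the layers are independent.

As for (i), let $m_i$ be the number of arcs in layer $i$ with $u_a = 1$. The fraction of paths with weight $v^\star$ is $\prod_i (m_i / q)$. Since $\sum_i m_i \leq K \ell$, this is at most $(K/q)^\ell$.

As for (ii), a path has a weight of at least $\frac{5}{6} v^\star$ if and only if $\bm{u}^\top \by \geq \ell / 2$. Let $\bar{u}_i$ be the average of $\bm{u}$ over layer $i$, so that $\sum_i \bar{u}_i \leq \ell / 4$. Since $3^u \leq 1 + 2u$ on $[0,1]$, we have
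\[
\mathbb{P} [\bm{u}^\top \by \geq \ell / 2] \; \leq \; 3^{-\ell / 2} \prod_{i=1}^\ell (1 + 2 \bar{u}_i) \; \leq \; 3^{-\ell / 2} (3/2)^\ell \; = \; (3/4)^{\ell / 2}.
\]
We can thus choose $\tau = (4/3)^{\ell / 2} = (4/3)^{n / (8K)}$.
\end{proof}

\begin{ex}
Let $K = 2$. The graph $G(5, 6)$ has $30$ arcs and fewer than $10^8$ pairs of paths. For $\Gamma = 10$, every scenario-branching tree that certifies $v^\star$ has at least $2^{243} > 10^{73}$ leaves.

Large trees also arise for the budget $\Gamma = 3$ used in the experiments of~\cite{SGW20}. On $G(2, q)$ with $q \geq 2$, we have $v^\star = 11/4$, and a path reaches this weight if and only if the deviations of its two arcs sum to at least $3/2$. At most four paths do so in any scenario. Indeed, two arc-disjoint paths of this kind exhaust the budget on four arcs. If there are no two such paths, then all of them share one arc, and $m \geq 1$ of them require a budget of at least $1 + m/2$. Proposition~\ref{prop:counting} thus yields $2^{q^2 / 4}$ leaves, although there are only $q^4$ pairs of paths.
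\end{ex}

\begin{rem}[Other Schemes]
Branching on all $Kn$ variables and then on one scenario certifies $v^\star$ with at most $K 2^{Kn}$ leaves. Variable branching can therefore remove one exponential, and Theorem~\ref{thm:paths}~(ii) shows that it cannot remove the other. The proof of the bound $(4/3)^{n/8}$ only uses that any $K$ policies are eliminated by a common scenario. It thus applies to every method that obtains its lower bound by restricting problem~\eqref{eq:problem} to finitely many scenarios.
\end{rem}

\subsection{Worst-Case Instances}\label{sec:worst}

The top exponent in Theorem~\ref{thm:paths} decreases with $K$, since a large budget allows a scenario to eliminate many paths. We now divert most of the budget to $K - 2$ additional arcs.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $q = \lceil e^2 \kappa \rceil \leq 8 \kappa$ and $\ell = \lfloor (n - K + 2) / q \rfloor$. Since $n - K + 2 \geq n / 2 \geq 8 \kappa \geq q$, we have $\ell \geq 1$ and $\ell \geq n / (32 \kappa)$. We add to $G(\ell, q)$ the \emph{direct arcs} $a_3, \ldots, a_K$ from $0$ to $\ell$, and we let $\Y$ be the set of paths from $0$ to $\ell$. Any remaining variables and their costs are fixed to zero. The set $\Xi$ consists of all nonnegative cost vectors whose components sum to at most $K \ell$ and are at most $1$ on the arcs of $G(\ell, q)$. A path in $G(\ell, q)$ costs at most $\ell$, and a budget of $\ell$ suffices to give any one path a cost of $\ell$. Hence $v^\star = \ell$.

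Consider a tree that certifies $\theta = \ell / \rho$. We explore it from the root as follows. If the label $\bxi$ of a node satisfies $\xi_{a_k} < \theta$ for some $k \geq 3$, then we pick one such $k$ and follow only the $k^\text{th}$ child. Otherwise, we call the node a \emph{fork} and follow its first two children. At every node that we reach, the direct arc $a_k$ belongs to $\Y_k$ for all $k \geq 3$. At every leaf that we reach, one of $\Y_1$ and $\Y_2$ is therefore empty. Along our paths, these two sets change only at forks.

At a fork, the total cost on the arcs of $G(\ell, q)$ is at most $K \ell - (K - 2) \theta = \kappa \theta$. The cost of a uniformly random path in $G(\ell, q)$ is thus a sum of independent $[0,1]$-valued variables with a mean of at most $\kappa \theta / q \leq \theta / e^2$. By~\eqref{eq:chernoff}, the fork eliminates at most a fraction $e^{-\theta}$ of these paths. Every leaf that we reach hence lies below at least $e^\theta$ forks, and the tree has at least $2^{e^\theta}$ leaves. We conclude that $\ln \ln T(n, K, \rho) \geq \theta + \ln \ln 2 \geq n / (32 \rho \kappa) - 1$.
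\end{proof}

\section{Upper Bounds}\label{sec:upper}

To construct a small tree, we need a scenario that eliminates a sizable fraction of each of the sets $\Y_1, \ldots, \Y_K$. The definition of $v^\star$ only provides scenarios that eliminate a few prescribed policies. We show that if these policies are drawn at random, then a scenario that is expensive for all of them is also expensive for many others.

Let $\mu_1, \ldots, \mu_b$ be distributions on $\{0,1\}^n$, and let $R \geq 1$ and $\delta \in (0, 1)$. We call a tuple $(\by^1, \ldots, \by^b)$ of binary vectors \emph{$(R, \delta)$-isolated} if there is a \emph{witness} $\bxi \in \mathbb{R}^n_+$ such that
\[
\bxi^\top \by^j \geq 1 \quad \text{and} \quad \mu_j \{ \by \, : \, \bxi^\top \by \geq 1 / R \} < \delta \qquad \forall j = 1, \ldots, b.
\]
We denote by $\pi(b, R, \delta)$ the supremum, over all $\mu_1, \ldots, \mu_b$, of the probability that independent draws $\by^j \sim \mu_j$ form an $(R, \delta)$-isolated tuple. This quantity depends on $n$, but not on $\Y$ or $\Xi$. We first convert bounds on $\pi$ into trees (Section~\ref{sec:fixed}). We then bound $\pi$ for $R = 1$ (Section~\ref{sec:small}) and for large $R$ (Section~\ref{sec:large}).

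\subsection{A Fixed-Point Branching Rule}\label{sec:fixed}

A tuple that is not isolated guarantees progress for only one of the distributions involved. To obtain progress in all children, we place the sample in those sets $\Y_k$ in which the scenario performs worst. The scenario in turn depends on the sample, and a fixed point resolves this circularity.

\begin{prop}[Branching Rule]\label{prop:fixed}
Assume that $\binom{K + b - 1}{b} \, \pi(b, R, \delta) < 1$. Then every instance of problem~\eqref{eq:problem} has a tree of depth at most $K \lceil n / \delta \rceil$ that certifies
\[
\theta \; = \; \frac{K}{K + b - 1} \cdot \frac{v^\star}{R}.
\]
\end{prop}

\begin{proof}
Let $\beta = K v^\star / (K + b - 1)$, so that $\theta = \beta / R$. We first note that for any list of at most $K + b - 1$ policies, some $\bxi \in \Xi$ gives each of them a cost of at least $\beta$. To see this, pad the list to length $K + b - 1$. For each set of $K$ positions, choose a scenario under which the corresponding policies all cost at least $v^\star$. Each position belongs to a fraction $K / (K + b - 1)$ of these sets. Since $\Xi$ is convex and all costs are nonnegative, the average of the chosen scenarios has the desired property.

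We now claim that for all nonempty sets $\Y_1, \ldots, \Y_K \subseteq \Y$, some $\bxi \in \Xi$ eliminates at least $\delta |\Y_k|$ members of each $\Y_k$. Draw $\by_{kj}$ uniformly from $\Y_k$, independently for all $k \in \K$ and $j = 1, \ldots, b$. Each of the $\binom{K + b - 1}{b}$ vectors $\bm{m} \in \mathbb{Z}^K_+$ with $\mathbf{e}^\top \bm{m} = b$ determines a $b$-tuple $(\by_{kj} : k \in \K, \; j \leq m_k)$. By our assumption, we can fix an outcome in which none of these tuples is $(R, \delta)$-isolated with respect to the distributions from which its members were drawn.

Let $g_k(\bxi)$ be the $\lceil \delta |\Y_k| \rceil^\text{th}$ largest of the numbers $\bxi^\top \by$, $\by \in \Y_k$, counted with multiplicity. This is a continuous function of $\bxi$. For $\bl \in \Delta$ and $\bxi \in \Xi$, define
\begin{align*}
\mathcal{F}(\bl) \; &= \; \{ \bxi' \in \Xi \, : \, \by_{kj}^\top \bxi' \geq \beta \;\; \forall k \in \K, \; \forall j \leq \lceil b \lambda_k \rceil \}, \\
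\mathcal{G}(\bxi) \; &= \; \mathop{\arg\min}_{\bl' \in \Delta} \; \sum_{k \in \K} \lambda'_k \, g_k(\bxi).
\end{align*}
We have $b \leq \sum_k \lceil b \lambda_k \rceil \leq K + b - 1$. The set $\mathcal{F}(\bl)$ is therefore nonempty, and it is convex. The graph of $\mathcal{F}$ is closed, since it is described by the closed conditions ``$b \lambda_k \leq j - 1$ or $\by_{kj}^\top \bxi' \geq \beta$.'' The map $\mathcal{G}$ has nonempty convex values and a closed graph as well. Kakutani's theorem~\cite{K41} states that a set-valued map with these properties from a nonempty compact convex subset of a Euclidean space to itself has a fixed point. Applied to $(\bxi, \bl) \mapsto \mathcal{F}(\bl) \times \mathcal{G}(\bxi)$, it yields $\bxi \in \mathcal{F}(\bl)$ with $\bl \in \mathcal{G}(\bxi)$.

Choose $\bm{m} \in \mathbb{Z}^K_+$ with $\bm{m} \leq \lceil b \bl \rceil$ and $\mathbf{e}^\top \bm{m} = b$. Under $\bxi / \beta$, every member of the associated tuple costs at least $1$. Since $\bxi / \beta$ is not a witness, there is an index $k$ with $m_k > 0$ such that at least $\delta |\Y_k|$ members of $\Y_k$ satisfy $\bxi^\top \by \geq \beta / R$. Thus $g_k(\bxi) \geq \theta$. As $\lambda_k > 0$ and $\bl \in \mathcal{G}(\bxi)$, the number $g_k(\bxi)$ is the smallest of $g_1(\bxi), \ldots, g_K(\bxi)$. This proves the claim.

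We build the tree by branching on such a scenario at every node whose survivor sets are all nonempty. In the $k^\text{th}$ child, $\Y_k$ retains at most a fraction $1 - \delta$ of its members. Since $2^n (1 - \delta)^{n / \delta} < 1$, a path ends as soon as it has taken the same index $\lceil n / \delta \rceil$ times, if not earlier.
\end{proof}

\subsection{Small Approximation Factors}\label{sec:small}

Our first bound on $\pi$ uses an observation that is familiar from the study of $k$-sets~\cite{EVW97}: points that are cut off by a hyperplane can be recovered from their sum. Sums of binary vectors can take only few values.

\begin{prop}[Isolation without Margin]\label{prop:small}
For all integers $b, N \geq 1$, we have
\[
\pi \Big( b, \, 1, \, \frac{1}{2 b N} \Big) \; \leq \; \frac{2 (b + 1)^n}{N^b}.
\]
\end{prop}

\begin{proof}
For each $j = 1, \ldots, b$, draw a list of $N$ points from $\mu_j$ as well as a uniformly random position in this list, with all draws independent. The selected points $\by^1, \ldots, \by^b$ are independent with distributions $\mu_1, \ldots, \mu_b$. Call a vector of positions \emph{unique} if no other vector of positions selects points with the same sum. All sums lie in $\{0, \ldots, b\}^n$. For any fixed lists, the random vector of positions is thus unique with probability at most $(b + 1)^n / N^b$.

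Now condition instead on the positions and on the selected points. Assume that the latter are isolated, and fix a witness $\bxi$. The other entries of the $j^\text{th}$ list still have the distribution $\mu_j$. With probability at least $1 - b N / (2 b N) = 1/2$, all other entries $\by$ of all lists therefore satisfy $\bxi^\top \by < 1$. In that case, any change of positions strictly decreases the inner product of $\bxi$ with the sum, and the vector of positions is unique. Hence the probability of isolation is at most twice the probability of uniqueness.
\end{proof}

\subsection{Large Approximation Factors}\label{sec:large}

For large $\rho$, Propositions~\ref{prop:fixed} and~\ref{prop:small} yield a top exponent of about $n / (K \rho)$. To gain a second factor of $\rho$, we use the margin $R$ to replace a witness with a sparse integer vector. The random rounding in the second case below is a form of Maurey's empirical method~\cite{P81}. We make no attempt to optimize the constants.

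\begin{prop}[Isolation with Margin]\label{prop:large}
Let $b \geq 1$, $R \geq 2^{128}$, $A = 6400$ and
\[
M = \left\lceil \frac{1600 A n}{b R^2} \right\rceil, \qquad \delta = \frac{R^{-16 M}}{n}.
\]
Then $\pi(b, R, \delta) \leq 3 \cdot 8^{-b}$.
\end{prop}

\begin{proof}
Fix $\mu_1, \ldots, \mu_b$, and let $\by^j \sim \mu_j$ be independent. We show that isolation implies one of three events, each of which has a probability of at most $8^{-b}$.

\emph{Sketches.} For $\eta \leq 1$, an \emph{$(s, h, \eta)$-sketch} of $(\by^1, \ldots, \by^b)$ is a vector $\bz \in \mathbb{Z}^n_+$ with $\mathbf{e}^\top \bz \leq s$ such that at least $h$ indices $j$ satisfy
\begin{equation}\label{eq:sketch}
\bz^\top \by^j \geq M \quad \text{and} \quad \mu_j \{ \by \, : \, \bz^\top \by \geq M \} \leq \eta.
\end{equation}
By independence, a fixed vector is such a sketch with probability at most $2^b \eta^h$. The number of candidate vectors is at most
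\[
R^{2s} \sum_{\bz \in \mathbb{Z}^n_+} R^{-2 \mathbf{e}^\top \bz} \; = \; R^{2s} (1 - R^{-2})^{-n} \; \leq \; R^{2s} e^{2n / R^2} \; \leq \; R^{2s + M b / A}.
\]
We thus obtain
\begin{equation}\label{eq:union}
\mathbb{P} [\text{an $(s, h, \eta)$-sketch exists}] \; \leq \; 2^b \, \eta^h \, R^{2s + M b / A}.
\end{equation}

\emph{Light coordinates.} Let $\bm{p} = \sum_j \mathbb{E} [\by^j]$. Call a coordinate $i$ \emph{light} if $p_i \leq A / R$, and \emph{heavy} otherwise. Set $t = 400 A n / (b R)$, so that $M = \lceil 4 t / R \rceil$. Call an index $j$ \emph{crowded} if $\by^j$ has more than $t$ ones in light coordinates. These events are independent, and by Markov's inequality their probabilities sum to at most $A n / (R t) = b / 400$. By~\eqref{eq:chernoff}, the probability that at least $b / 2$ indices are crowded is at most $(e / 200)^{b/2} \leq 8^{-b}$. This is the first event.

Consider now an isolated tuple with fewer than $b / 2$ crowded indices, and let $\bxi$ be a witness. Since all points are binary, we can truncate the components of $\bxi$ at $1$ and still have a witness. Under each $\mu_j$, the mean of $\bxi^\top \by$ is then at most $1 / R + n \delta \leq 2 / R$, so that $\bxi^\top \bm{p} \leq 2 b / R$. Write $\bxi = \bxi_\text{L} + \bxi_\text{H}$ for the restrictions to the light and the heavy coordinates. We have $\mathbf{e}^\top \bxi_\text{H} \leq (R / A) \, \bxi^\top \bm{p} \leq 2 b / A$. As $\bxi^\top \by^j \geq 1$ for all $j$, one of the following two cases occurs.

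\emph{Case 1: At least $b / 4$ indices $j$ are not crowded and satisfy $\bxi_\mathrm{L}^\top \by^j \geq 1/2$.} For each of them, we have $\lfloor 4 t \bxi \rfloor^\top \by^j \geq 2t - t = t$. The left-hand side is an integer, and hence it is at least $\lceil t \rceil \geq M$. We can thus choose a nonnegative integer vector $\bz^j \leq \lfloor 4 t \bxi \rfloor$ that is supported on the ones of $\by^j$ and whose components sum to $M$. Let $\bz$ be the maximum of these vectors. Since $\bz \leq 4 t \bxi$, every $\by$ with $\bz^\top \by \geq M$ satisfies $\bxi^\top \by \geq M / (4t) \geq 1 / R$. Thus $\bz$ is a $(b M, b / 4, \delta)$-sketch. The existence of such a sketch is the second event. By~\eqref{eq:union}, its probability is at most $2^b R^{-4 M b} R^{3 M b} \leq 8^{-b}$.

\emph{Case 2: The set $J$ of indices with $\bxi_\mathrm{H}^\top \by^j \geq 1/2$ has at least $b / 4$ members.} We keep the tuple and the witness fixed, and we draw a vector $\bz$ with independent Poisson components and mean $16 M \bxi_\text{H}$. For $j \in J$, the variable $\bz^\top \by^j$ is Poisson with a mean $\nu \geq 8 M$. By Chebyshev's inequality, it is smaller than $M$ with probability at most $\nu / (\nu - M)^2 \leq 8 / 49 < 1/6$. For a binary vector $\by$ with $\bxi^\top \by < 1 / R$, on the other hand, \eqref{eq:chernoff} gives $\mathbb{P} [\bz^\top \by \geq M] \leq (16 e / R)^M$. Therefore,
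\[
\mathbb{E} \big[ \mu_j \{ \by \, : \, \bz^\top \by \geq M \} \big] \; \leq \; \delta + (16 e / R)^M \; \leq \; (45 / R)^M,
\]
and this mass exceeds $\eta = R^{-M/2}$ with probability at most $(45 / \sqrt{R})^M \leq 1/12$. Each $j \in J$ thus violates~\eqref{eq:sketch} with probability at most $1/4$, and more than half of $J$ does so with probability at most $1/2$. Moreover, $\mathbb{E} [\mathbf{e}^\top \bz] \leq 32 M b / A$, so that $\mathbf{e}^\top \bz > 96 M b / A$ has a probability of at most $1/3$. Some outcome of $\bz$ is hence a $(96 M b / A, \, b / 8, \, R^{-M/2})$-sketch. The existence of such a sketch is the third event. By~\eqref{eq:union}, its probability is at most
\[
2^b \, R^{-M b / 16} \, R^{193 M b / A} \; \leq \; 2^b \, R^{-M b / 32} \; \leq \; 8^{-b}. \qedhere
\]
\end{proof}

We can now complete the proof of our main result.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
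Whenever Proposition~\ref{prop:fixed} applies with $\theta \geq v^\star / \rho$, we have $T(n, K, \rho) \leq K^{K \lceil n / \delta \rceil}$. Since $K \leq n$, this implies
\[
\ln \ln T(n, K, \rho) \; \leq \; \ln (1 / \delta) + \mathcal{O} (\ln n).
\]
We set $\rho_0 = 2^{129}$ and distinguish two cases.

If $\rho < \rho_0$, then we choose $R = 1$ and $b = 1 + \lfloor (\rho - 1) K \rfloor = \lfloor \kappa \rfloor - 1$. This ensures that $K / (K + b - 1) \geq 1 / \rho$ and $\kappa / 3 \leq b \leq \kappa - 1$. Let $N = \lceil 3 K (b + 1)^{n / b} \rceil$ and $\delta = 1 / (2 b N)$. Proposition~\ref{prop:small} and the inequality $\binom{K + b - 1}{b} \leq K^b$ give $\binom{K + b - 1}{b} \pi(b, 1, \delta) \leq 2 \cdot 3^{-b} < 1$. Proposition~\ref{prop:fixed} thus applies, and
\[
\ln (1 / \delta) \; \leq \; \frac{n}{b} \ln (b + 1) + \ln (8 b K) \; \leq \; 3 \rho_0 \, \frac{n \ln \kappa}{\rho \kappa} + \mathcal{O} (\ln n).
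\]

If $\rho \geq \rho_0$, then we choose $b = K$, $R = \rho / 2$ and $\delta$ as in Proposition~\ref{prop:large}. We have $\binom{2K - 1}{K} \pi(K, R, \delta) \leq 4^{K - 1} \cdot 3 \cdot 8^{-K} < 1$. Proposition~\ref{prop:fixed} thus applies with $\theta \geq v^\star / (2 R) = v^\star / \rho$, and
\[
\ln (1 / \delta) \; = \; 16 M \ln R + \ln n \; = \; \mathcal{O} \Big( \frac{n \ln \rho}{K \rho^2} + \ln n \Big).
\]
Both forms of the upper bound now follow from $\rho \leq \kappa \leq K \rho$.
\end{proof}

\begin{rem}[The Original Rule]\label{rem:original}
For $\rho = 1$ and $n \geq 16 K$, the rule of~\cite{SGW20} already attains the optimal order of the top exponent. Consider the target $\theta = v^\star$ and a node other than the root whose bound is below $v^\star$. The scenario-based problem returns policies $\by_k \in \Y_k$, and their worst-case scenario eliminates all of them. Every child thus loses a survivor. If nodes with the smallest bound are processed first, then the tree certifies $v^\star$ before its depth exceeds $K 2^n$.
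\end{rem}

\section{Conclusions}\label{sec:conclusions}

The finite convergence theorem of~\cite{SGW20} cannot be strengthened to a singly exponential bound on the number of nodes. On the contrary, scenario branching alone can take exponentially many steps in a power of the number of candidate solutions, even on budgeted shortest path problems with two policies. In the worst case, a better selection of scenarios or nodes improves the top exponent for proofs of optimality by at most a constant factor, and Theorem~\ref{thm:main} quantifies what is gained by accepting a weaker bound. Branching on variables, which is introduced in~\cite{SGW20} as a numerical enhancement, can change the worst case by a full exponential.

Our results concern proofs of lower bounds, and they do not limit how quickly good solutions can be found. The upper bounds assume nonnegative costs, a convex uncertainty set and the absence of first-stage decisions, and we do not provide an efficient way to compute the fixed-point scenarios. It remains open whether the logarithmic factor in Theorem~\ref{thm:main} is needed, and whether an approximation of the fixed-point rule is useful in practice.

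\end{document}
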